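# Split Conformal Prediction under Dependent Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a fraction $\varepsilon$ of the data are independent outliers, split conformal prediction loses $O(\varepsilon)$ of its coverage on clean test points, whatever the learning algorithm. We ask what happens when the corrupted labels may depend on the other observations, and the sample is split at random only afterwards. The worst-case loss is then of order $\sqrt\varepsilon$, because outliers in the training set can carry information about the calibration set. We find the sharp constant when the outliers occur at random positions, and the exact limiting coverage when their positions are free. The same rate occurs for ordinary least squares, and the jackknife+ and full conformal prediction can lose all of their coverage. We give an adjusted level which restores finite-sample coverage, and show that its leading term cannot be improved.

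## 1 Introduction

Conformal prediction [1] turns the output of any learning algorithm into prediction sets with a finite-sample coverage guarantee. In its split form, one part of the data is used to fit a score and the other part to calibrate a threshold.

Clarkson, Xu, Cucuringu, Swan and Reinert [2] study this procedure when each observation is an outlier with probability $\varepsilon$. Their bounds, like that of [3], show that the coverage of a clean test point drops by $O(\varepsilon)$. For label noise they give a condition under which it does not drop at all, and a correction called CRCP. Their theory treats the fitted model as given, while their experiments also contaminate the training data. It also takes the observations to be independent, an assumption which they question in their discussion.

Either restriction can be lifted on its own at little cost. For a given model, $\varepsilon n$ outliers move the threshold by at most $\varepsilon n$ ranks, however dependent they are. Under independence, contaminated training data merely produce another model. This paper asks what happens when both are lifted. That is the situation whenever labels are altered, before the split, by something which has seen the pooled sample: a model-assisted annotator, a relabelling step, or an adversary.

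One might expect a fresh random split to preserve the linear rate. It does not. Take ten classes, a large sample split evenly, a 90% target and 1% outliers at random positions. Independent outliers leave at least 89.8% coverage. For dependent outliers the worst case lies between 81.3% and 82.6%.

Our contributions are the following.

- For outliers at random positions, the worst-case loss of coverage is $c\sqrt\varepsilon+O(\varepsilon)$, and we determine $c$. For freely chosen positions we determine the limiting worst case exactly. The upper bounds hold in finite samples, and the lower bounds use empirical risk minimisation.
- A loss of order $\sqrt\varepsilon$ occurs even if every single observation follows the uniform noise model of [2] and the score satisfies their over-coverage condition. CRCP does not remove it. It also occurs for least squares with Gaussian features.
- The jackknife+ and full conformal prediction have worst-case limiting coverage zero for every $\varepsilon>0$.
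- An explicit adjusted level restores validity and is optimal to leading order. If outliers depend only on earlier data, a chronological split restores the linear rate and a random split does not.

Section 2 fixes notation. Section 3 contains the main results, Section 4 the remedies, and Section 5 numerical values. Related work is discussed in Section 6, and two proofs are deferred to the Appendix.

## 2 Split Conformal Prediction under Independent Contamination

Let $Z_i=(X_i,Y_i)$, $i\in[N]$, be i.i.d. clean observations with law $\pi_1$, and put $Z=(Z_1,\dots,Z_N)$. Features lie in a standard Borel space. There are $K\ge2$ labels, which we identify with $\mathbb Z_K$. We observe $(X_i,\tilde Y_i)$, and write $\Delta_i=\tilde Y_i-Y_i\in\mathbb Z_K$.

The training set $T$ is a uniformly random $m$-subset of $[N]$, **independent of the clean and the contaminated data**. Its complement $C$, of size $n=N-m$, is the calibration set. A *learner* maps $(X_i,\tilde Y_i)_{i\in T}$ and an independent seed $\omega$ measurably to a score $\hat S(x,y)\in(-\infty,\infty]$. Small scores indicate a good fit.

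Fix $\alpha\in(0,1)$ and let $r=\lfloor\alpha(n+1)\rfloor$. The threshold $\tilde q$ is the $r$th largest of the scores $\hat S(X_i,\tilde Y_i)$, $i\in C$, with $\tilde q=\infty$ if $r=0$. The prediction set at $x$ is $\{y:\hat S(x,y)\le\tilde q\}$. We study the clean miscoverage
$$\beta=\mathbb P\big(\hat S(Z_{N+1})>\tilde q\big),$$
where $Z_{N+1}\sim\pi_1$ is independent of everything else.

If the observed pairs are i.i.d. from a Huber mixture $(1-\varepsilon)\pi_1+\varepsilon\pi_2$, then
$$\beta\le\frac{\alpha}{1-\varepsilon}\tag{1}$$
for every learner [3, Appendix C]. This is asymptotically sharp [4].

We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, in nats, and
$$\mathrm{kl}(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}.$$
For $a\in(0,1)$ and $x\ge0$, let $\Psi(a,x)$ be the solution $b\in[a,1)$ of $\mathrm{kl}(a\|b)=x$. The function $\Psi$ is continuous. By Taylor expansion, locally uniformly in $a$,
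$$\Psi(a,x)=a+\sqrt{2a(1-a)x}+O(x)\qquad(x\to0).\tag{2}$$

We also use
$$h_K(\varepsilon)=\varepsilon\log\frac{K-1}{\varepsilon}+(1-\varepsilon)\log\frac1{1-\varepsilon},\qquad h_\infty(\mu)=(1+\mu)\log(1+\mu)-\mu\log\mu .$$
The first is the largest entropy of a $\mathbb Z_K$-valued variable which is nonzero with probability $\varepsilon$. It is concave, and increasing on $[0,1/2]$. The second is the largest entropy of a nonnegative integer variable with mean at most $\mu$.

## 3 Split Conformal Prediction under Dependent Contamination

Let $0<\varepsilon\le1/2$ and $\alpha+\varepsilon<1$. We consider two models.

- **Dependent Huber model.** The indicators $B_1,\dots,B_N$ are i.i.d. Bernoulli$(\varepsilon)$ and independent of $Z$, and $\tilde Y_i=Y_i$ whenever $B_i=0$. The other labels may depend arbitrarily on $Z$, on the indicators and on further randomness.
- **Budget model.** We only require $N^{-1}\sum_i\mathbb P(\tilde Y_i\ne Y_i)\le\varepsilon$.

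The second model contains the first. In neither does the contamination see the split or the test point. Let $\beta_N^{\rm Hub}$ and $\beta_N^{\rm bud}$ be the suprema of $\beta$ over all feature spaces, clean laws, learners and contaminations in the respective model.

For $\gamma\in(0,1)$ define
$$\kappa(\gamma)=\max_{0\le s\le1}\log\big\{1-s+(K-1)^\gamma s^{1-\gamma}\big\}>0 .$$
The maximum is attained at $s_*=\min\{1,(K-1)(1-\gamma)^{1/\gamma}\}$. For an even split, $\kappa(1/2)=\log\frac{K+3}4$ if $K\le5$, and $\kappa(1/2)=\frac12\log(K-1)$ if $K\ge5$.

**Theorem 3.1.** *Let $N\to\infty$ with $m/N\to\gamma\in(0,1)$.*

*(i) Both $\liminf_N\beta_N^{\rm Hub}$ and $\limsup_N\beta_N^{\rm Hub}$ are of the form*
$$\alpha+\sqrt{\frac{2\alpha(1-\alpha)\,\kappa(\gamma)}{1-\gamma}\;\varepsilon}\;+\;O(\varepsilon)\qquad(\varepsilon\to0),$$
*where the implied constant depends only on $\alpha,\gamma,K$.*

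*(ii) For every $\varepsilon$ in the range above,*
$$\lim_N\beta_N^{\rm bud}=\Psi\Big(\alpha+\varepsilon,\ \frac{\gamma}{1-\gamma}\,h_K(\varepsilon)\Big).$$

*Both statements remain true if the learner must minimise the total training score over a finite family of scores chosen in advance.*

By (2), the loss in the budget model is of order $\sqrt{\varepsilon\log(1/\varepsilon)}$. We prove the upper bounds in Section 3.1 and the lower bounds in Section 3.2.

### 3.1 Coverage

The first lemma converts information about the calibration data into miscoverage.

**Lemma 3.2.** *Let $\xi=(\xi_1,\dots,\xi_n)$ be i.i.d. from $\pi_1$. Let the random element $W$ determine a score $S$ and a rank $R\in\{0,\dots,n+1\}$. Let $q_R$ be the $R$th largest of the $S(\xi_i)$, with $q_0=\infty$ and $q_{n+1}=-\infty$, and put $V=\pi_1\{S>q_R\}$. If $\mathbb ER\le a(n+1)$ with $a\in(0,1)$, then*
$$\mathbb EV\le\Psi\Big(a,\frac{I(W;\xi)}{n+1}\Big).$$

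*Proof.* Suppose first that $W$ and $\xi$ are independent, and condition on $W$, with $R=j\in[n]$. By the quantile transform, $V$ is stochastically at most a Beta$(j,n+1-j)$ variable. The $k$th moment of that variable is $(j)_k/(n+1)_k$, in rising factorials. For $t\in[0,1)$ the binomial series gives
$$\mathbb E\big[(1-tV)^{-(n+1)}\mid W\big]\le\sum_{k\ge0}\frac{(j)_k}{k!}t^k=(1-t)^{-j}.$$
The same bound holds for $j=0$ and $j=n+1$, where $V=0$ and $V=1$ respectively.

Thus $\psi=R\log(1-t)-(n+1)\log(1-tV)$ satisfies $\mathbb Ee^\psi\le1$ under the product of the laws of $W$ and $\xi$. The Donsker–Varadhan inequality yields $\mathbb E\psi\le I(W;\xi)$ under their joint law. For any $b\in(a,1)$ with $b\le\mathbb EV$, Jensen's inequality now gives
$$(n+1)\{a\log(1-t)-\log(1-tb)\}\le I(W;\xi).$$
At $t=(b-a)/\{b(1-a)\}$ the expression in braces equals $\mathrm{kl}(a\|b)$. ∎

It remains to bound the information which the training labels can carry. In the dependent Huber model, the contamination writes to a memory in which only a fraction $\varepsilon$ of the cells are writable, and the learner reads a random fraction $\gamma$ of the cells. This is a channel with state known to the encoder, in the sense of Gel'fand and Pinsker [5]. The next lemma, proved in the Appendix, bounds its capacity.

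**Lemma 3.3.** *Let $U$ be any random element, let $B$ be Bernoulli$(\varepsilon)$, and let $\Delta\in\mathbb Z_K$ vanish when $B=0$. Then, for $\gamma\in(0,1)$,*
$$\gamma I(U;\Delta)-I(U;B)\le\kappa(\gamma)\varepsilon+\gamma\varepsilon^2 .$$

**Theorem 3.4.** *For all $m,n\ge1$, every clean law and every learner,*
$$\beta\le\Psi\Big(\alpha+\varepsilon,\ \frac{\mathcal L+h_\infty(\varepsilon n)}{n+1}\Big).\tag{3}$$
*In the budget model one may take $\mathcal L=m\,h_K(\varepsilon)$. In the dependent Huber model one may take*
$$\mathcal L=\min\Big\{m\varepsilon\log K,\ \ N\kappa(m/N)\,\varepsilon+m\varepsilon^2+\tfrac14\sqrt N\,h_K(\varepsilon)\Big\}.$$

*Proof.* Let $D$ be the number of changed calibration labels, so that $\mathbb ED\le\varepsilon n$. Changing $D$ scores moves an order statistic by at most $D$ ranks. Hence $\tilde q$ is at least the $R$th largest of the clean scores $\hat S(Z_i)$, $i\in C$, where $R=\min(r+D,n+1)$.

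Apply Lemma 3.2 with $\xi=Z_C$, $W=(T,Z_T,\Delta_T,\omega,D)$ and $a=\alpha+\varepsilon$. The list $Z_C$ is independent of $(T,Z_T)$, and $\omega$ is independent of everything else. So
$$I(W;Z_C)\le I(\Delta_T;Z_C\mid T,Z_T)+H(D)\le I(\Delta_T;Z\mid T)+h_\infty(\varepsilon n).$$
It suffices to show that $I(\Delta_T;Z\mid T)\le\mathcal L$.

In the budget model, concavity of $h_K$ gives
$$I(\Delta_T;Z\mid T)\le H(\Delta_T\mid T)\le\frac mN\sum_iH(\Delta_i)\le m\,h_K(\varepsilon).$$

In the dependent Huber model, $Z$ is independent of $(T,B)$, where $B=(B_i)_i$. Therefore
$$I(\Delta_T;Z\mid T)\le I(\Delta_T;Z\mid T,B)\le H(\Delta_T\mid T,B)\le m\varepsilon\log K.$$

For the remaining bound, put $\gamma=m/N$. Realise $T$ as the first $m$ indices of a random ordering, and let $T'$ be the first $m'$ indices, for an independent $m'\sim\mathrm{Bin}(N,\gamma)$. Then $T'$ contains each index independently with probability $\gamma$, and $\mathbb E|T\setminus T'|=\frac12\mathbb E|m-m'|\le\frac14\sqrt N$. Let $O_i=\Delta_i$ for $i\in T'$, and let $O_i$ be an erasure symbol otherwise. Conditioning on $(T,T')$ gives
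$$I(\Delta_T;Z\mid T)\le I(Z;O_1,\dots,O_N)+\tfrac14\sqrt N\,h_K(\varepsilon).$$

We now follow the converse argument of [5]. Let $a_i=I(Z,B_{>i};O_{\le i})$, so that $a_0=0$ and $a_N=I(Z;O_1,\dots,O_N)$. With $U_i=(Z,B_{>i},O_{<i})$, the chain rule gives
$$a_i-a_{i-1}=I(Z,B_{>i};O_i\mid O_{<i})-I(B_i;O_{<i}\mid Z,B_{>i})\le I(U_i;O_i)-I(U_i;B_i).$$
Here we used that $B_i$ is independent of $(Z,B_{>i})$. The event $\{i\in T'\}$ is independent of $(U_i,\Delta_i)$, so $I(U_i;O_i)=\gamma I(U_i;\Delta_i)$. Summing over $i$ and applying Lemma 3.3 gives $a_N\le N\kappa(\gamma)\varepsilon+m\varepsilon^2$. ∎

Letting $N\to\infty$ in (3) and using (2) proves the upper bounds in Theorem 3.1. For fixed $m$ and $n$, the bound (3) tends to $\alpha$ as $\varepsilon\to0$.

**Remark 3.5.** Suppose the corrupted labels may also depend on $T$. The proof with $\mathcal L=m\varepsilon\log K$ is unchanged. So is the proof for the budget model, provided each part has expected error rate at most $\varepsilon$. In view of Theorem 3.1, hiding the split therefore gains little. In the budget model it only spreads the errors evenly. In the dependent Huber model with $s_*=1$, it improves the leading term at most from $\log K$ to $\log(K-1)$.

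### 3.2 Sharpness

Among exponentially many equally good scores, a few look better on the pooled sample than they are. The contamination picks one of these and alters labels in its favour, so that a random training set identifies it. The calibration set then confirms its false performance. The proof below uses the soft covering lemma and likelihood encoder of information theory [6, 7].

A *design* consists of:

- a finite set $\mathcal U$ and a law $Q$ charging all of its points;
- a law $P$ of $(U,B,\Delta)\in\mathcal U\times\{0,1\}\times\mathbb Z_K$ under which $\Delta=0$ whenever $B=0$;
- a loss $\ell:\mathcal U\times\mathbb Z_K\to[0,\infty]$, finite $P$-almost surely, for which every $c(\delta)=\log\mathbb E_Qe^{-\ell(U,\delta)}$ is finite.

Its *cost* and *gain* are
$$\mathcal I=\mathrm{KL}(P_{UB}\,\|\,Q\otimes P_B),\qquad\mathcal G=\mathbb E_P[-\ell(U,\Delta)-c(\Delta)].$$
We put $P_i=P$ for all $i$. For use in Section 4, we also allow $P_i=P'$ for $i\le N/2$ and $P_i=P''$ for $i>N/2$. In that case $\mathcal I$, $\mathcal G$ and $P$ denote the averages over the two halves.

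The associated clean law has features $X=(X^0,X^1,X^2,\dots)$. Here $X^0=Y$ is uniform on $\mathbb Z_K$, and $X^1,X^2,\dots$ are i.i.d. from $Q$ and independent of $Y$. The candidate scores are
$$S_j(x,y)=\ell(x^j,y-x^0),\qquad j\in[M].$$
The learner picks a candidate minimising $\sum_{i\in T}S_j(X_i,\tilde Y_i)$.

**Proposition 3.6.** *Suppose $\mathcal I<\gamma\mathcal G$. Then there are $M=M_N$, a random index $J$ and a contamination $(B_i,\Delta_i)_i$ with the following properties. The $B_i$ have their $P_i$-laws and are independent of each other and of $Z$, and $\Delta_i=0$ when $B_i=0$. Moreover:*

*(a) The law of $(J,Z,B,\Delta)$ is within $o(1)$ in total variation of a law $\mathbb P^*$ under which, given $J$, the triples $(Z_i,B_i,\Delta_i)$ are independent and $(X_i^J,B_i,\Delta_i)\sim P_i$. They are i.i.d. given $J$ if all $P_i$ agree.*

*(b) The learner picks $S_J$ with probability tending to one.*

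*(c) If $P\{\ell(U,\Delta)>0\}<\alpha$, then $\beta\to Q\{\ell(U,0)>0\}$.*

*Proof.* Choose $\mathcal I<\rho_1<\rho_2<\rho_3<\gamma\mathcal G$ and $M=\lceil e^{N\rho_2}\rceil$. Draw the $B_i$ as stated, and put
$$L_j=\prod_{i=1}^N\frac{P_i(U=X_i^j\mid B=B_i)}{Q(X_i^j)},\qquad\bar L=\frac1M\sum_{j=1}^ML_j .$$
Draw $J$ with probabilities proportional to $L_j$, or uniformly if $\bar L=0$. Then draw the $\Delta_i$ independently from $P_i(\cdot\mid U=X_i^J,B=B_i)$, with $\Delta_i=0$ where this is undefined.

Define $\mathbb P^*$ by drawing $J$ uniformly, the $B_i$ as before, and $X_i^J$ from $P_i(\cdot\mid B=B_i)$. All other coordinates, and then the $\Delta_i$, are drawn as before. The $\mathbb P^*$-law of $(Z,B)$ has density $\bar L$ with respect to its true law, and the conditional law of $(J,\Delta)$ given $(Z,B)$ is the same under both. The total variation distance is therefore $\frac12\mathbb E|\bar L-1|$.

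Given $B$, the $L_j$ are i.i.d. with mean one. Truncating them at $e^{N\rho_1}$ and bounding the variance of the truncated average gives
$$\mathbb E|\bar L-1|\le2\,\mathbb P^*(L_J>e^{N\rho_1})+\big(e^{N\rho_1}/M\big)^{1/2}.$$
This tends to zero, since $N^{-1}\log L_J\to\mathcal I$ in $\mathbb P^*$-probability. This proves (a).

The learner maximises
$$\Lambda_j=\prod_{i\in T}\exp\{-\ell(X_i^j,\Delta_i)-c(\Delta_i)\}.$$
Under $\mathbb P^*$, the law of large numbers gives $N^{-1}\log\Lambda_J\to\gamma\mathcal G>\rho_3$. For $j\ne J$, the variables $X_i^j$ are i.i.d. from $Q$ given $(J,T,\Delta)$, so $\Lambda_j$ has conditional mean one. By Markov's inequality,
$$\mathbb P^*\Big(\max_{j\ne J}\Lambda_j\ge e^{N\rho_3}\Big)\le Me^{-N\rho_3}\to0.\tag{4}$$
Together with (a), this proves (b).

By (a) and (b), the proportion of positive calibration scores tends to $P\{\ell(U,\Delta)>0\}$. Under the assumption in (c), it follows that $\tilde q=0$ with probability tending to one. The clean test score is distributed as $\ell(U,0)$ with $U\sim Q$, which proves (c). ∎

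*Proof of the lower bounds in Theorem 3.1.* For $0<a<b<1$ put $\lambda=\log\frac{b(1-a)}{a(1-b)}>0$. Then
$$1-b+be^{-\lambda}=\frac{1-b}{1-a},\qquad-\lambda a-\log\frac{1-b}{1-a}=\mathrm{kl}(a\|b).\tag{5}$$
In both designs $U=(A,G)\in\{0,1\}\times\mathbb Z_K$, and $\mathcal U$ is the support of $Q$.

*Dependent Huber model.* Take $a<\alpha$ and $s,\theta\in(0,1]$, with $\theta=1$ if $s=1$. Under both $P$ and $Q$, the variable $G$ is zero with probability $1-s$ and is otherwise uniform on the nonzero labels. The variable $A$ is independent of everything else. It is Bernoulli$(a)$ under $P$ and Bernoulli$(b)$ under $Q$. Under $P$ set
$$P(B=1\mid G)=\begin{cases}\varepsilon\theta/s,&G\ne0,\\ \varepsilon(1-\theta)/(1-s),&G=0,\end{cases}\qquad\Delta=BG.$$
This is possible for small $\varepsilon$, and for every $\varepsilon$ if $\theta=s$. It gives $P(B=1)=\varepsilon$. Let
$$\ell((A,G),\delta)=\begin{cases}\lambda A,&\delta\in\{0,G\},\\ \infty,&\text{otherwise.}\end{cases}\tag{6}$$
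By (5), $c(\delta)=\log\frac{1-b}{1-a}+\mathbf 1\{\delta\ne0\}\log\frac s{K-1}$, and
$$\mathcal I=\mathrm{kl}(a\|b)+I(G;B),\qquad\mathcal G=\mathrm{kl}(a\|b)+\varepsilon\theta\log\frac{K-1}s .$$
Proposition 3.6 gives $\beta\to b$ whenever
$$(1-\gamma)\,\mathrm{kl}(a\|b)<\gamma\varepsilon\theta\log\frac{K-1}s-I(G;B).\tag{7}$$

For fixed $s$ and $\theta$, we have $I(G;B)=\varepsilon\,\mathrm{kl}(\theta\|s)+O(\varepsilon^2)$. So the right side of (7) is
$$\varepsilon\Big\{\theta\log\frac{(K-1)^\gamma s^{1-\gamma}}{\theta}+(1-\theta)\log\frac{1-s}{1-\theta}\Big\}+O(\varepsilon^2).$$
For $s=s_*$ and $\theta=e^{-\kappa(\gamma)}(K-1)^\gamma s_*^{1-\gamma}$, the expression in braces equals $\kappa(\gamma)$. Letting $a\uparrow\alpha$ and using (2) proves (i).

*Budget model.* Take $0<\alpha'<\alpha$, $0<\varepsilon'<\varepsilon$ and $a=\alpha'+\varepsilon'$. Let $P$ put mass $1-a$ on $U=(0,0)$, mass $\alpha'$ on $(1,0)$, and mass $\varepsilon'/(K-1)$ on each $(1,g)$ with $g\ne0$. Set $B=1$ and $\Delta=G$. Under $Q$, let $A$ be Bernoulli$(b)$, and let $G$ given $A$ have the same law as under $P$. Let
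$$\ell((A,G),\delta)=\begin{cases}\lambda(A-\mathbf 1\{\delta\ne0\}),&\delta=G,\\ \infty,&\text{otherwise.}\end{cases}$$
Since $Q(u)e^{-\lambda A}=P(U=u)\frac{1-b}{1-a}$ for every $u=(A,G)$, we find
$$c(\delta)=\log\frac{1-b}{1-a}+\log P(G=\delta)+\lambda\mathbf 1\{\delta\ne0\}.$$
Hence $\mathcal I=\mathrm{kl}(a\|b)$ and $\mathcal G=\mathrm{kl}(a\|b)+h_K(\varepsilon')$. Also $P\{\ell(U,\Delta)>0\}=\alpha'$ and $Q\{\ell(U,0)>0\}=b$.

Proposition 3.6 gives $\beta\to b$ whenever $(1-\gamma)\,\mathrm{kl}(a\|b)<\gamma h_K(\varepsilon')$. By its part (a), the expected error rate is $\varepsilon'+o(1)$, so the budget is respected for large $N$. Letting $\alpha'\uparrow\alpha$ and $\varepsilon'\uparrow\varepsilon$ proves (ii). ∎

**Remark 3.7.** If $s=\theta$, then $I(G;B)=0$. Taking $s=\theta=1$ in (7) gives, for $K\ge3$ and every $\varepsilon$,
$$\liminf_N\beta_N^{\rm Hub}\ge\Psi\Big(\alpha,\ \frac{\gamma}{1-\gamma}\,\varepsilon\log(K-1)\Big).\tag{8}$$
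The right side tends to one as $K\to\infty$. Unlike (1), no nontrivial guarantee can be free of the number of classes.

### 3.3 Uniform Noise and Regression

The square-root rate already occurs in dependent versions of the two examples in [2].

**Example 3.8 (Uniform Noise).** Use the design (6) with $s=\theta=1-1/K$, so that $G$ is uniform, and write $X_i^j=(A_i^j,G_i^j)$. Draw an independent uniform shift $\Xi\in\mathbb Z_K$, and set $\Delta_i=B_i(G_i^J+\Xi)$. Offer the learner the $KM$ candidates $S_{j,k}$ obtained by replacing $G^j$ with $G^j+k$.

The bound (4) is multiplied by $K$. Each $S_{J,k}$ with $k\ne\Xi$ has infinite training score as soon as one training label is changed. So the learner picks $S_{J,\Xi}$ with probability tending to one. As before, the limiting miscoverage can be made arbitrarily close to
$$\Psi\Big(\alpha,\ \frac{\gamma}{1-\gamma}\,\varepsilon\,\frac{K-1}{K}\log K\Big).$$

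Because of the shift, each corrupting label $Y_i+G_i^J+\Xi$ is uniform and independent of $(Z,B)$. Thus **every observation has exactly the law of the uniform noise model of [2]**. Every candidate also gives the true label the smallest score, so it satisfies the over-coverage condition of [2]. Only independence across observations fails.

CRCP has the same limiting miscoverage. It uses the smallest order statistic $S_{(k)}$ with $k/(n+1)\ge1-\alpha-\hat g_n(S_{(k)})+C(n,\varepsilon)$, where $C(n,\varepsilon)\to0$. In this model its gap estimate is
$$\hat g_n(q)=\frac{\varepsilon}{(1-\varepsilon)K^2}\sum_{y,y'}\big\{\tilde F_n(q,y',y')-\tilde F_n(q,y,y')\big\}.$$
Here $\tilde F_n(\cdot,y,y')$ is the empirical distribution function of the score of label $y$ among calibration points with observed label $y'$. Under $S_{J,\Xi}$ each observed label has the smallest score, so $\hat g_n\ge0$. Since $a<\alpha$, the threshold is again zero with probability tending to one.

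The learner above was constructed for the purpose. The next result, proved in the Appendix, concerns ordinary least squares.

**Proposition 3.9.** *Let $X_i\sim\mathcal N(0,\mathrm{Id}_d)$ and $Y_i=\vartheta^\top X_i+\sigma\xi_i$, with $\sigma>0$ and independent standard normal $\xi_i$. Let the $B_i$ be as in the dependent Huber model. Let $v$ be a unit eigenvector for the least eigenvalue of $\sum_{i:B_i=0}X_iX_i^\top$, chosen as a function of this matrix. For fixed $\tau>0$ set*
$$\tilde Y_i=Y_i+\frac\tau\varepsilon\,B_i\,v^\top X_i .$$
*Fit least squares on $T$ and use the absolute residual score. If $m/N\to\gamma$ and $d/N\to\gamma\varepsilon$, then the lower and upper limits of $\beta$ are both of the form*
$$\alpha+\frac{2\tau^2}{\sigma^2+2\tau^2}\,z\varphi(z)\sqrt{\gamma\varepsilon}+O(\varepsilon)\qquad(\varepsilon\to0).$$
*Here $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $z=\Phi^{-1}(1-\alpha/2)$.*

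The errors $\tilde Y_i-\vartheta^\top X_i$ are i.i.d. from a mixture of two centred normal laws, with the larger variance for the outliers. If $v$ were a fixed vector, (1) would apply. The loss of order $\sqrt\varepsilon$ arises because $v$ was computed from the other observations.

### 3.4 Methods which Reuse the Data

The factor $1/(1-\gamma)$ in Theorem 3.1 suggests that methods which train on more of the data are more fragile. We consider $V$-fold CV+ with random folds of equal size, the jackknife+ [8, 9], and full conformal prediction.

Each of these excludes $y$ when at least $(1-\alpha)(N+1)$ observations score strictly below $(X_{N+1},y)$. For the comparison with observation $i$, CV+ fits the score without the fold of $i$, and the jackknife+ fits it without $i$. Full conformal prediction fits it on all observations together with $(X_{N+1},y)$.

**Proposition 3.10.** *The lower bounds of Theorem 3.1 hold for $V$-fold CV+ with $\gamma=1-1/V$. For the jackknife+ and full conformal prediction, the worst-case clean coverage in the dependent Huber model tends to zero, for every $\varepsilon>0$ and $K\ge2$.*

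*Proof.* For CV+, Proposition 3.6(b) shows that all $V$ fits equal $S_J$ with probability tending to one. In our designs the proportion of zero scores has a limit above $1-\alpha$, so a test label with positive score is excluded.

For the other two methods, use (6) with $s=\theta=1/2$ and $a<\alpha$. Then $\mathcal G-\mathcal I=\frac\varepsilon2\log(2K-2)>0$ for **every** $b\in(a,1)$. Run the proof of Proposition 3.6 with $\gamma=1$.

Deleting an observation changes $\log\Lambda_J$ by $O(1)$ under $\mathbb P^*$. A union bound over the full sample and its $N$ deletions multiplies (4) by $N+1$. Adding the clean test point changes every finite $\log\Lambda_j$ by $O(1)$. So all fits equal $S_J$ with probability tending to one, and the miscoverage has lower limit at least $b$. Let $b\uparrow1$. ∎

## 4 Conformal Prediction Robust to Dependent Contamination

Theorem 3.4 can be inverted. Given a target $\alpha$, take the largest $\alpha_0\in(0,\alpha-\varepsilon]$ such that
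$$(n+1)\,\mathrm{kl}(\alpha_0+\varepsilon\,\|\,\alpha)\ge\mathcal L+h_\infty(\varepsilon n),\tag{9}$$
and run split conformal prediction at level $\alpha_0$. If there is no such level, output all labels. By (3), the clean coverage is at least $1-\alpha$ for every sample size and every learner. Only an upper bound on the contamination rate is needed. In the dependent Huber model, the large-sample limit of the adjusted level is
$$\alpha-\sqrt{\frac{2\alpha(1-\alpha)\kappa(\gamma)}{1-\gamma}\,\varepsilon}+O(\varepsilon).\tag{10}$$

One might hope to detect the dependence and pay this price only when it is present. The next result rules this out.

A *threshold rule* is any possibly randomised function $\hat q$ of all the observed data and the split. It may be tailored to the learner. We say that it *attains level $\alpha_0$* if, on uncontaminated i.i.d. data from a law $\pi$, for every $\eta>0$,
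$$\mathbb P\big(\pi\{\hat S\ge\hat q\}\ge\alpha_0-\eta\big)\to1,$$
uniformly over laws and learners. The conformal threshold at level $\alpha_0$ has this property, by the Dvoretzky–Kiefer–Wolfowitz inequality.

**Proposition 4.1.** *The lower bounds of Theorem 3.1, with $\alpha_0$ in place of $\alpha$, hold for every threshold rule which attains level $\alpha_0$. If such a rule has clean miscoverage at most $\alpha$ throughout the dependent Huber model, then $\alpha_0$ is at most an expression of the form (10).*

*Proof.* Use the designs of Section 3.2 at level $\alpha_0$. Under $\mathbb P^*$, given $J=j$, the observed pairs are i.i.d. from some law $\pi^{(j)}$. We may regard them as uncontaminated data from that law. The number $\pi^{(j)}\{S_j>0\}$ is a constant below $\alpha_0$, so
$$\mathbb P^*(\hat S=S_J,\ \hat q>0)\to0.$$
By Proposition 3.6(a) and (b), $\hat q\le0$ with probability tending to one under the true law. The miscoverage therefore has lower limit at least $b$.

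By (7), validity then forces $\alpha_0\le\alpha$ and $(1-\gamma)\,\mathrm{kl}(\alpha_0\|\alpha)\ge\kappa(\gamma)\varepsilon-O(\varepsilon^2)$. Taylor expansion gives (10). ∎

A cheaper remedy is available when the data arrive in sequence. Call the contamination *non-anticipating* if, for every $t$, the future $(Z_i,B_i)_{i>t}$ is independent of the past $(Z_i,B_i,\tilde Y_i)_{i\le t}$. An example is annotation errors made by a model trained on earlier observations.

**Proposition 4.2.** *Consider non-anticipating contamination in the dependent Huber model. The chronological split $T=[m]$ satisfies (1). For the random split, the worst-case miscoverage has lower limit at least $\alpha+c_0\sqrt\varepsilon$ for small $\varepsilon$, where $c_0=c_0(\alpha,\gamma)>0$.*

*Proof.* For $T=[m]$, condition on the training data and on $B$. The $n_0$ calibration points with $B_i=0$ and the test point are then i.i.d. from $\pi_1$. If the test score exceeds $\tilde q$, at most $r-1$ of these $n_0$ scores are as large as it. By exchangeability this has probability at most $r/(n_0+1)$. Since $n_0\sim\mathrm{Bin}(n,1-\varepsilon)$, we have $\mathbb E(n_0+1)^{-1}\le\{(n+1)(1-\varepsilon)\}^{-1}$, which gives (1).

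For the random split, put $x=c_0\sqrt\varepsilon$, $b=\alpha+x$, $a'=\alpha-2x$ and $a=(a'+b)/2<\alpha$. Take $Q$ and $\ell$ from the design (6) with $s=1/2$. In both halves let $A,G,B$ be independent, with $G$ distributed as under $Q$ and $B$ Bernoulli$(\varepsilon)$. Under $P'$, let $A$ be Bernoulli$(a')$ and $\Delta=0$. Under $P''$, let $A$ be Bernoulli$(b)$ and $\Delta=BG$.

The weights $L_j$ involve only the first half of the sample, and labels change only in the second half. So the contamination is non-anticipating. Moreover,
$$\mathcal I=\tfrac12\mathrm{kl}(a'\|b)=O(c_0^2\varepsilon),\qquad\mathcal G=\mathrm{kl}(a\|b)+\tfrac\varepsilon4\log(2K-2).$$
For small $c_0$, Proposition 3.6 gives $\beta\to b$. ∎

## 5 Numerical Illustration

Table 1 evaluates the limiting bounds for $K=10$, $\gamma=1/2$ and $\alpha=0.1$. The entries come from (1), from (3) and (8), and from Theorem 3.1(ii). They are worst cases computed from these formulae, not simulations.

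| $\varepsilon$ | Independent | Dependent Huber | Budget |
|---|---|---|---|
| 0.001 | 0.900 | 0.877 to 0.879 | 0.851 |
| 0.01 | 0.899 | 0.813 to 0.826 | 0.730 |
| 0.05 | 0.895 | 0.637 to 0.707 | 0.474 |
| 0.10 | 0.889 | 0.470 to 0.606 | 0.296 |

*Table 1: Worst-case clean coverage of split conformal prediction at a nominal 90%.*

## 6 Discussion

The linear coverage bounds of [2, 3] rely on the score being independent of the calibration data. A random split does not secure this once contamination has linked the observations.

The closest work on conformal prediction treats the two stages differently. Zhang, Zhang and He [4] contaminate both, but independently of each other. Zargarbashi et al. [10] certify coverage against poisoned calibration data for a given model. Scholten and Günnemann [11] allow both parts to be poisoned; they replace the learner by a partition ensemble and certify individual prediction sets. Direct overlap between training and calibration data is studied in [12], whereas our two parts are disjoint. To our knowledge, the square-root rate and its constants are new.

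Outside conformal prediction, the budget model is a version of nasty classification noise [13]. Blanc and Valiant [14] show that subsampling makes an adaptive adversary no stronger than an oblivious one, provided the sample is polynomially larger than the subsample. Theorem 3.1 quantifies, for coverage, what happens when the subsample is a constant fraction. Moscovich and Rosset [15] exhibit validation bias caused by unsupervised preprocessing of the pooled sample.

Our tools have well-known sources. Information bounds on selection bias appear in [16, 17], and PAC-Bayes bounds for conformal scores learned on the calibration data in [18]. Lemma 3.2 is a marginal-coverage bound of this type, closely related to the Beta case of [19]. Using one random codebook both to describe a source and to signal across a channel is the idea of hybrid coding [20].

Some questions remain open. In the dependent Huber model we determine the worst case only up to $O(\varepsilon)$, and for non-anticipating contamination only the order of the loss. The extremal learners search an exponentially large, artificial family. Least squares has the same rate with a small constant, and we make no claim about the size of the effect in particular annotation pipelines. It would also be useful to treat data cleaning which removes observations before the split.

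## References

1. V. Vovk, A. Gammerman, G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.
2. J. Clarkson, W. Xu, M. Cucuringu, Y. Swan, G. Reinert. Split conformal prediction under data contamination. arXiv:2407.07700.
3. R. F. Barber, E. J. Candès, A. Ramdas, R. J. Tibshirani. Conformal prediction beyond exchangeability. *Ann. Statist.*, 2023.
4. X. Zhang, B. Zhang, L. He. Split conformal interval length under Huber contamination. arXiv:2610.15458.
5. S. I. Gel'fand, M. S. Pinsker. Coding for channel with random parameters. *Probl. Control Inf. Theory*, 1980.
6. A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.
7. E. C. Song, P. Cuff, H. V. Poor. The likelihood encoder for lossy compression. *IEEE Trans. Inf. Theory*, 2016.
8. R. F. Barber, E. J. Candès, A. Ramdas, R. J. Tibshirani. Predictive inference with the jackknife+. *Ann. Statist.*, 2021.
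9. Y. Romano, M. Sesia, E. J. Candès. Classification with valid and adaptive coverage. *NeurIPS*, 2020.
10. S. H. Zargarbashi, M. S. Akhondzadeh, A. Bojchevski. Robust yet efficient conformal prediction sets. *ICML*, 2024.
11. Y. Scholten, S. Günnemann. Provably reliable conformal prediction sets in the presence of data poisoning. *ICLR*, 2025.
12. Conformal prediction under calibration data leakage in language models. arXiv:2612.27189.
13. N. H. Bshouty, N. Eiron, E. Kushilevitz. PAC learning with nasty noise. *Theoret. Comput. Sci.*, 2002.
14. G. Blanc, G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.
15. A. Moscovich, S. Rosset. On the cross-validation bias due to unsupervised preprocessing. *J. R. Stat. Soc. B*, 2022.
16. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.
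17. D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
18. A. Sharma et al. PAC-Bayes generalization certificates for learned inductive conformal prediction. *NeurIPS*, 2023.
19. P. Perrault et al. A new bound on the cumulant generating function of Dirichlet processes. Preprint, 2024.
20. P. Minero, S. H. Lim, Y.-H. Kim. A unified approach to hybrid coding. *IEEE Trans. Inf. Theory*, 2015.
21. Z. D. Bai, Y. Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.*, 1993.

## Appendix

### A.1 Further proofs

**Proof of Lemma 3.3.** Put $w=\mathbb P(B=1\mid U)/\varepsilon$, $z=\mathbb P(\Delta\ne0\mid U)/\varepsilon$ and $\theta=\mathbb Ez$. Then $0\le z\le w$ and $\mathbb Ew=1$. The claim is trivial if $\theta=0$, so assume $\theta>0$.

Let $\phi(x,y)=x\log(x/y)-x+y$, which is nonnegative and convex in $x$. We have
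$$I(U;B)=\varepsilon\,\mathbb E[w\log w]+\mathbb E\phi(1-\varepsilon w,1-\varepsilon).$$
Since $I(U;\Delta)\le I(U;\mathbf 1\{\Delta\ne0\})+\varepsilon\theta\log(K-1)$, we also have
$$I(U;\Delta)\le\varepsilon\,\mathbb E\Big[z\log\frac{(K-1)z}\theta\Big]+\mathbb E\phi(1-\varepsilon z,1-\varepsilon\theta).$$

The map $y\mapsto\mathbb E\phi(1-\varepsilon z,y)$ is smallest at $y=1-\varepsilon\theta$. Also $1-\varepsilon z\in[1-\varepsilon w,1]$. By convexity and nonnegativity,
$$\mathbb E\phi(1-\varepsilon z,1-\varepsilon\theta)\le\mathbb E\phi(1-\varepsilon z,1-\varepsilon)\le\mathbb E\phi(1-\varepsilon w,1-\varepsilon)+\phi(1,1-\varepsilon).$$
The last term is $-\log(1-\varepsilon)-\varepsilon\le\varepsilon^2$. Using $z\log z\le z\log w$ and $\gamma<1$, we obtain $\gamma I(U;\Delta)-I(U;B)\le\varepsilon\Gamma+\gamma\varepsilon^2$, where
$$\Gamma=\gamma\theta\log\frac{K-1}\theta+(1-\gamma)\,\mathbb E\Big[z\log\frac1w\Big]+\mathbb E\Big[(w-z)\log\frac1w\Big].$$

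Let $s=\mathbb E[z/w;\,w>0]$, so that $\mathbb E[(w-z)/w;\,w>0]\le1-s$. Apply Jensen's inequality with the weights $z/\theta$ and $(w-z)/(1-\theta)$. It bounds the two expectations in $\Gamma$ by $\theta\log\frac s\theta$ and $(1-\theta)\log\frac{1-s}{1-\theta}$, the latter being read as zero if $\theta=1$. Hence, by concavity of the logarithm,
$$\Gamma\le\theta\log\frac{(K-1)^\gamma s^{1-\gamma}}\theta+(1-\theta)\log\frac{1-s}{1-\theta}\le\log\big\{(K-1)^\gamma s^{1-\gamma}+1-s\big\}\le\kappa(\gamma).\qquad∎$$

**Proof of Proposition 3.9.** All limits are in probability as $N\to\infty$. We write $\mathcal O(x)$ for a quantity whose norm is at most $cx$ with probability tending to one, where $c$ does not depend on the small parameter $\varepsilon$.

Condition on $(B,T)$. Let $F$ be the set of indices with $B_i=0$, and put $C_0=C\cap F$ and $T_1=T\setminus F$. For an index set $A$, let $\mathbf X_A$ be the matrix with rows $X_i^\top$, $i\in A$, and let $\Sigma_A=\mathbf X_A^\top\mathbf X_A/|A|$. If $d/|A|\to y\in(0,1)$, the extreme eigenvalues of $\Sigma_A$ tend to $(1\pm\sqrt y)^2$ [21]. So $\Sigma_T-\mathrm{Id}$ and $E=\Sigma_{C_0}-\mathrm{Id}$ are $\mathcal O(\sqrt\varepsilon)$ in operator norm.

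*The fit.* The estimation error is
$$w=\hat\vartheta-\vartheta=\frac{\tau|T_1|}{\varepsilon m}\,\Sigma_T^{-1}\Sigma_{T_1}v+\frac\sigma m\,\Sigma_T^{-1}\sum_{i\in T}X_i\xi_i .$$
Given the features, the second term is $\mathcal N(0,\sigma^2\Sigma_T^{-1}/m)$. It is therefore $\mathcal O(\sqrt\varepsilon)$.

The rows in $T_1$ are independent of $\mathbf X_F$, and hence of $v$. The coefficient of $\Sigma_{T_1}v$ along $v$ is $h=|T_1|^{-1}\sum_{i\in T_1}(v^\top X_i)^2\to1$. Given $\mathbf X_F$ and these projections, the remaining component is a centred isotropic normal vector in $v^\perp$, with coordinate variance $h/|T_1|$. Its squared length tends to one, because $d/|T_1|\to1$. Thus
$$w=\tau(v+e)+\mathcal O(\sqrt\varepsilon),\tag{11}$$
where, given $\mathbf X_F$, the vector $e$ is uniform on the unit sphere of $v^\perp$.

*The calibration variance.* The law of $\mathbf X_F$ is invariant under left rotations, and $v$ depends only on $\Sigma_F$. So, given $\Sigma_F$, the vector $\mathbf X_Fv$ is uniform on a sphere of squared radius $|F|\lambda_{\min}(\Sigma_F)$. Consequently
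$$v^\top\Sigma_{C_0}v\to\Big(1-\sqrt{\gamma\varepsilon/(1-\varepsilon)}\Big)^2.$$
Since $E$ has bounded norm and $e$ is uniform, $v^\top Ee\to0$ and $e^\top Ee-\operatorname{tr}(E)/d\to0$. By the law of large numbers, $\operatorname{tr}(E)/d\to0$. With (11), these facts give
$$w^\top Ew=-2\tau^2\sqrt{\gamma\varepsilon}+\mathcal O(\varepsilon).$$
Put $s_{\rm test}^2=\sigma^2+|w|^2$ and $s_{\rm cal}^2=\sigma^2+w^\top\Sigma_{C_0}w$. Then $s_{\rm test}^2=\sigma^2+2\tau^2+\mathcal O(\sqrt\varepsilon)$, and so
$$\frac{s_{\rm cal}}{s_{\rm test}}=1-\frac{\tau^2\sqrt{\gamma\varepsilon}}{\sigma^2+2\tau^2}+\mathcal O(\varepsilon).\tag{12}$$

*The threshold.* The vector $w$ depends on $\mathbf X_{C_0}$ only through $\Sigma_{C_0}$. Given $(w,\Sigma_{C_0})$, the vector $\mathbf X_{C_0}w$ is therefore uniform on a sphere of squared radius $|C_0|\,w^\top\Sigma_{C_0}w$, and independent of $(\xi_i)_{i\in C_0}$. Represent it as a normalised standard normal vector. The law of large numbers then shows that the empirical distribution function of the residuals in $C_0$, divided by $s_{\rm cal}$, tends to $\Phi$.

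The other calibration points form a fraction $\varepsilon+o(1)$, so $\tilde q=s_{\rm cal}(z+\mathcal O(\varepsilon))$. Given the data, the test residual is $\mathcal N(0,s_{\rm test}^2)$. By (12), the conditional miscoverage is
$$2\big\{1-\Phi(\tilde q/s_{\rm test})\big\}=\alpha+\frac{2\tau^2}{\sigma^2+2\tau^2}\,z\varphi(z)\sqrt{\gamma\varepsilon}+\mathcal O(\varepsilon).$$
It lies in $[0,1]$, so taking expectations completes the proof. ∎
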